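\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\In}{\mathcal{N}}
\newcommand{\half}{\lfloor N/2\rfloor}
\newcommand{\mrule}{\par\noindent\rule{\columnwidth}{0.1em}\par}

\begin{document}

\title{Sharp Conditions for Self-Stabilizing Synchronization of Pulse-Coupled Oscillator Networks Under Byzantine Broadcast Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulse-coupled oscillators (PCOs) let a wireless network keep time with pulses that carry neither data nor a sender's name. Wang and Wang proved that $N$ such oscillators with minimum degree $d$ can synchronize despite $M<d-\lfloor 2N/3\rfloor$ Byzantine attackers, provided that all are switched on together. We keep their setting of identical frequencies, instantaneous broadcast and rate-limited senders, and ask for self-stabilization: exact, free-running synchronization from arbitrary phases, memory contents and start times. We give a deterministic mechanism that achieves this whenever $M\le d-\half$. It uses an unbounded local counter, and its convergence time is linear in the largest initial counter value and independent of $N$. We show that no self-stabilizing mechanism admits a better degree condition. For general directed networks, we prove that self-stabilization with probability one against at most $M$ attackers is possible if and only if the network is $(M+1,M+1)$-robust. Sufficiency comes from a randomized mechanism that needs no knowledge of $N$, with a bound on the expected time that is exponential in $N^2$. Necessity holds even for randomized mechanisms tailored to the network.
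\end{abstract}

\begin{IEEEkeywords}
Pulse-Coupled Oscillators, Self-Stabilization, Byzantine Attacks, Robust Graphs.
\end{IEEEkeywords}

\section{Introduction}

Pulse-coupled oscillators (PCOs) began as models of heart cells and fireflies \cite{MS} and later became a tool for keeping time in sensor networks \cite{HS}. Their messages are bare pulses, which are cheap to send. The same feature makes attacks hard to handle: a receiver cannot tell who sent a pulse, so one compromised node that fires often can pass for many honest nodes.

Several results on resilient PCOs restrict both the attackers and the initial phases. The mechanism in \cite{WW2} treats dense networks with stealthy (slowly firing) attackers and phases in a half cycle. Conditions based on graph robustness were developed in \cite{II,YI}. In particular, \cite{YI} allows unequal frequencies and shows, for restricted initial states on $(2M+1)$-robust networks, that the oscillators either detect an attack or synchronize asymptotically.

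Recovery from an arbitrary state, known as self-stabilization, has been studied mainly on all-to-all networks. The protocols in \cite{DW,DDP,LR} tolerate Byzantine nodes and delays, but their receivers can tell senders apart. With anonymous pulses, \cite{Yu} obtains approximate synchronization against $O(\sqrt N)$ faulty nodes, allowing delays and inconsistent reception.

The closest result is due to Wang and Wang \cite[Theorem 1]{WW}. They consider attackers limited only by the channel rate and obtain exact synchronization from arbitrary phases when the network degree $d$ and the number of attackers $M$ satisfy
\begin{equation}\label{old}
M<d-\lfloor 2N/3\rfloor .
\end{equation}
All legitimate oscillators must be switched on at one instant, and the removal of this assumption is left open there. The assumption is strong, since a common start is itself a common time reference.

\begin{table*}[t]
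\centering
\caption{Resilient synchronization with anonymous pulses. The models of \cite{YI,Yu} also allow unequal frequencies, and \cite{Yu} allows delays.}
\label{tab}
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|c|}\hline
Result & Initial condition & Network & Attackers & Synchronization\\ \hline
\cite{YI} & within a half cycle & $(2M+1)$-robust & stealthy & asymptotic\\ \hline
\cite{Yu} & any state & all-to-all, $M=O(\sqrt N)$ & low rate, inconsistent & approximate, randomized\\ \hline
\cite{WW} & any phases, common start & $M<d-\lfloor 2N/3\rfloor$ & channel rate & exact, deterministic\\ \hline
Theorem \ref{T1} & any state & $M\le d-\half$ (sharp) & channel rate & exact, deterministic\\ \hline
Theorems \ref{T2}, \ref{T3} & any state & $(M+1,M+1)$-robust (necessary) & channel rate & exact, randomized\\ \hline
\end{tabular}
\end{table*}

In this paper we work in the model of \cite{WW}: frequencies are identical, pulses are broadcast without delay, and the channel limits the pulse rate. Table \ref{tab} compares the results. The contributions are the following.
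\begin{enumerate}
\item A deterministic mechanism replaces (\ref{old}) by $M\le d-\half$ and works from every initial state, so no common start is needed (Theorem \ref{T1}). On all-to-all networks it tolerates any minority of attackers. It uses an unbounded counter, whose initial value enters the convergence time.
\item A randomized mechanism with no such counter is self-stabilizing on every $(M+1,M+1)$-robust network (Theorem \ref{T2}). These include arbitrarily large networks with indegrees at most $2M+1$. Our bound on its expected time is exponential in $N^2$.
\item On any other network, no mechanism reaches free-running synchronization with probability one from every state against $M$ attackers (Theorem \ref{T3}). Consequently, the degree condition in 1) is the best possible for self-stabilizing mechanisms (Corollary \ref{C3}).
\end{enumerate}

Several ingredients come from earlier work. Using one threshold to relay a pulse and another to accept it goes back to Srikanth and Toueg \cite{ST} and also underlies \cite{WW}. Waiting periods of growing length are a standard device under partial synchrony \cite{DLS}. Robustness is taken from LeBlanc et al.\ \cite{LZKS}, who showed that $(M+1,M+1)$-robustness characterizes the success of their consensus rule for real-valued messages, and who related it to the indegree $\half+M$. Proving convergence through a lucky sequence of random choices follows \cite{DIM,DW}. The first part of our impossibility proof resembles the locking-sequence argument of \cite{BB}.

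Sec.~II fixes the model and Sec.~III describes the attackers. Sec.~IV gives the deterministic mechanism, which is analyzed in Sec.~V. Sec.~VI treats general topologies, Sec.~VII proves necessity, and Sec.~VIII concludes.

\section{Preliminaries}

The network is a directed graph without loops on a set $V$ of $N\ge2$ oscillators. Oscillator $i$ hears the set $\In_i$ of its in-neighbors. We write $d_i=|\In_i|$ and $d=\min_i d_i$. The degree in \cite{WW} is the minimum over both indegrees and outdegrees, so it is at most our $d$.

Each oscillator has a phase $\phi_i\in[0,2\pi]$ with natural speed $1$ and natural period $T=2\pi$. A pulse reaches all out-neighbors at the instant it is fired. As in \cite{WW}, a receiver can count simultaneous pulses and can respond by firing at that same instant. Consecutive pulses of any oscillator are at least $\epsilon$ apart, where $0<\epsilon\le T/2$ is a known channel constant.

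For the impossibility result we need a general notion of mechanism. The \emph{state} of an oscillator consists of its phase and all its memory, including timers. A \emph{mechanism} assigns to each oscillator a measurable, causal, time-invariant rule. From any time on, the rule determines the oscillator's behavior from its state at that time, the pulses it receives afterwards, and fresh private random choices. Rules may differ between oscillators and may depend on the graph. Constants such as $d_i$ belong to the rule, not to the state.

Simultaneous events are resolved as follows. At each instant $t$, the past of an oscillator determines a \emph{trigger level} in $\{0,1,\dots,\infty\}$. The oscillator fires, once, if the number of pulses it receives at $t$ reaches this level. Firing at level $0$ is called \emph{spontaneous}. The set firing at $t$ is the smallest set that contains the attackers firing at $t$ and is stable under this triggering. Each oscillator then updates its state using the total number of pulses received at $t$.

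\begin{Definition}\label{D1}
The network is \emph{synchronized after} $t^*$ if, at all later times, the legitimate oscillators have a common phase that runs freely modulo $2\pi$, and each of them fires spontaneously whenever this phase reaches $2\pi$ and at no other time.
\end{Definition}

This is the free-running behavior established in the proof of \cite[Theorem 1]{WW}.

\begin{Definition}
A mechanism is \emph{self-stabilizing against $M$ attackers} if, for all initial states and every attack by at most $M$ oscillators, with probability one the network is synchronized after some finite time.
\end{Definition}

Different start times are covered by taking the initial time $t_0$ to be the moment when the last legitimate oscillator is switched on.

\begin{Definition}[\cite{LZKS}]
For $S\subseteq V$, let $R_r(S)$ be the set of members of $S$ with at least $r$ in-neighbors outside $S$. The network is \emph{$(r,s)$-robust} if all disjoint nonempty $S_1,S_2\subseteq V$ satisfy $R_r(S_1)=S_1$, or $R_r(S_2)=S_2$, or $|R_r(S_1)|+|R_r(S_2)|\ge s$.
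\end{Definition}

\section{Attacker Model}

An unknown fixed set $F\subseteq V$ with $|F|\le M$ is compromised, and $L=V\setminus F$ is the set of legitimate oscillators.

\emph{Byzantine Attacker}: an attacker may fire at any instants that are at least $\epsilon$ apart. Attackers may collude and randomize. They know the graph, the mechanism, and all past and current states, but not future random choices.

In particular, no oscillator fires twice in a window $(t-\epsilon,t]$. The number of pulses received in such a window therefore equals the number of in-neighbors that fired in it.

\begin{Remark}
As in \cite{WW}, an attack pulse reaches every out-neighbor of its sender. Unlike \cite{WW}, we allow attackers a gap of exactly $\epsilon$, so that they can do whatever a legitimate oscillator can.
\end{Remark}

\section{A Deterministic Pulse-Based Synchronization Mechanism}

Our mechanism rests on a simple principle. An oscillator that reaches $2\pi$ waits there and keeps firing. It relays activity that the attackers alone could not have produced, and it resets only when it knows that a majority has fired. One reset then forces all the others.

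The difficulty is that an oscillator must fall silent after a reset, since relayed pulses could otherwise echo forever. From an arbitrary state, silent oscillators may prevent a reset from spreading. We remove this obstacle with a \emph{strict} mode, in which only exactly simultaneous pulses count. Because any two majorities intersect, resets in this mode are automatically $\epsilon$ apart. The modes last longer and longer, so that all oscillators eventually share each of them.

Oscillator $i$ has an integer parameter $f_i\ge0$ and a counter $a_i\ge0$, called its \emph{age}. It also records its receptions, firings and resets of the last $\epsilon$ seconds. Put
\[
b_m=4(2^m-1)T,\qquad m=0,1,2,\dots
\]

\mrule
\noindent\emph{Deterministic Synchronization Mechanism (Mechanism 1):}
\mrule
\begin{enumerate}
\item The phase $\phi_i$ increases at unit speed up to $2\pi$ and stays there until it is reset. The age $a_i$ always increases at unit speed. While $b_m\le a_i<b_{m+1}$, the oscillator is \emph{calling}, \emph{strict} or \emph{listening} according as $m\equiv0$, $1$ or $2\pmod 3$.

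Its window $I_i(t)$ is $\{t\}$ when it is strict and $(t-\epsilon,t]$ otherwise. Let $c_i(t)$ be the number of pulses it received in $I_i(t)$. It is \emph{resting} at $t$ if it reset in $(t-\epsilon,t)$.

\item If $i$ is not resting and did not fire in $(t-\epsilon,t)$, it fires at $t$ when at least one of the following holds:
\begin{enumerate}
\item $\phi_i$ arrives at $2\pi$ at time $t$;
\item $\phi_i=2\pi$ and $i$ is calling;
\item $c_i(t)>f_i$.
\end{enumerate}

\item If $i$ is not resting, fired in $I_i(t)$, and has $c_i(t)\ge d_i-f_i$, it \emph{resets} $\phi_i$ to $0$ at $t$, whatever its current phase.
\end{enumerate}
\mrule

Rule 3) is applied after all firings at $t$. An oscillator fires at most once and resets at most once in any window of length $\epsilon$, so events do not accumulate. A freshly started oscillator has age $0$ and empty records, but the analysis allows any age and any records.

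\section{Synchronization of Dense PCO Networks in the Presence of Attacks}

Throughout this section we assume
\begin{equation}\label{cond}
|\In_i\cap F|\le f_i\le d_i-\half\qquad\text{for all } i\in L .
\end{equation}
If $M\le d-\half$, this holds for the choice $f_i=d_i-\half$, which uses the same information as Mechanism 1 of \cite{WW}. It also holds for $f_i=M$.

False initial records expire by $t_0+\epsilon$. The lemmas below concern times at which the records are accurate. We begin with a counting fact.

\begin{Lemma}\label{L1}
Let $X\subseteq V$ contain some $i\in L$ and at least $d_i-f_i$ of its in-neighbors. Then $|X|>N/2$, and every $j\in L\setminus X$ has more than $f_j$ in-neighbors in $X$.
\end{Lemma}
\begin{proof}
By (\ref{cond}), $|X|\ge\half+1$. Hence $V\setminus X$ has at most $\half$ members, one of which is $j$. So $j$ has at least $d_j-(\half-1)\ge f_j+1$ in-neighbors in $X$.
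\end{proof}

\begin{Lemma}\label{L2}
If all legitimate oscillators reset at $t$, the network is synchronized after $t$, whatever their ages.
\end{Lemma}
\begin{proof}
All of them rest during $(t,t+\epsilon)$. Suppose that one fires in $[t+\epsilon,t+T)$, and take the first to do so, in triggering order if there is a tie. Its phase is below $2\pi$, and its window contains only attack pulses, at most $f_i$ of them. So no case of rule 2) applies, a contradiction. Without a firing there is no reset in this interval either.

At $t+T$ all legitimate oscillators fire spontaneously by 2a). Each receives at least $d_i-f_i$ pulses at that instant, so it resets in any mode. The claim follows by induction.
\end{proof}

\begin{Lemma}\label{L3}
Suppose that no legitimate oscillator is resting at $t$, and that either
\begin{enumerate}
\item[(i)] none of them is strict at $t$, or
\item[(ii)] all of them are strict at $t$ and none fired in $(t-\epsilon,t)$.
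\end{enumerate}
If one legitimate oscillator resets at $t$, then all do.
\end{Lemma}
\begin{proof}
In either case the legitimate oscillators use a common window $I$. Let $X$ be the set of all oscillators, attackers included, that fired in $I$. Since one legitimate oscillator resets, Lemma \ref{L1} applies to $X$.

Suppose that $j\in L\setminus X$. Then $c_j(t)>f_j$, and $j$ is not resting and did not fire in $(t-\epsilon,t)$. So $j$ fires at $t$ by 2c), contradicting $j\notin X$. Thus $L\subseteq X$. Every $j\in L$ has therefore fired in $I$ and has $c_j(t)\ge d_j-f_j$, so it resets.
\end{proof}

We can now prove the first main result.

\begin{Theorem}\label{T1}
Consider $N$ PCOs of which at most
\[
M\le d-\half
\]
are attackers as in Sec.~III. Let the others run Mechanism 1 with $f_i=d_i-\half$, or with any parameters satisfying (\ref{cond}). Let their states at $t_0$ be arbitrary, and let $\Delta$ be their largest age at $t_0$. Then the network is synchronized after
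\[
t_0+32\Delta+124T .
\]
If all are freshly started at $t_0$, with arbitrary phases, the network is synchronized after $t_0+T$.
\end{Theorem}

\begin{proof}
By Lemma \ref{L2} it suffices to find an instant at which all legitimate oscillators reset. In this proof, firings and resets are those of legitimate oscillators unless stated otherwise.

Let $m$ be the least positive integer with $m\equiv1\pmod3$ and $b_m\ge\Delta$. Define
\[
s=t_0+b_m,\qquad u=t_0+b_{m+2}-\Delta,\qquad v=t_0+b_{m+2}.
\]
All ages at time $t$ lie in $[t-t_0,\,t-t_0+\Delta]$. Moreover, $b_{l+1}-b_l=b_l+4T\ge\Delta+4T$ for $l\ge m$. It follows that $s+3T<u$ and that, among the legitimate oscillators,
\begin{itemize}
\item all are strict during $[s,s+3T]$;
\item none is calling during $[s,u)$;
\item none is strict during $[u,v]$, and all are calling at $v$.
\end{itemize}
Since $s\ge t_0+4T$, the records are accurate at these times.

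Part I shows that the strict interval either synchronizes the network or silences it. Part II shows that a silenced network synchronizes by time $v$.

\emph{Part I (the strict interval)}: We first prove two facts.

\emph{Fact A: distinct reset instants in $[s,s+3T]$ are at least $\epsilon$ apart.} By Lemma \ref{L1}, more than $N/2$ oscillators, counting attackers, fire exactly at each such instant. Given two reset instants, some oscillator thus fires at both, and its pulses are at least $\epsilon$ apart.

\emph{Fact B: if a firing occurs at $t\in[s+T,s+3T]$, then a reset occurred at $t-T$.} The first legitimate oscillator to fire at $t$ has only attack pulses in its window $\{t\}$, and it is not calling. So it fires by 2a). As $t>t_0+T$, its phase can arrive at $2\pi$ at $t$ only if it was reset at $t-T$.

Together, the two facts show that distinct firing instants in $[s+T,s+3T]$ are at least $\epsilon$ apart. There are two scenarios.

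\emph{Scenario 1.1: a reset occurs at some $t\in[s+T+\epsilon,s+3T]$.} A strict oscillator resets only at an instant at which it fires. So $t$ is a firing instant, and there was no firing in $(t-\epsilon,t)$. For the same reason there was no reset in $(t-\epsilon,t)$, so nobody is resting. By Lemma \ref{L3}(ii), all legitimate oscillators reset at $t$.

\emph{Scenario 1.2: no reset occurs in $[s+T+\epsilon,s+3T]$.} Put $s'=s+3T$, and note that $s+2T+\epsilon\le s'-\epsilon$. Every legitimate phase arrives at $2\pi$ before $s+2T+\epsilon$ and is still there at $s'$. By Fact B, no firing occurs in $[s'-\epsilon,s']$.

\emph{Part II (restart in Scenario 1.2)}: We claim that no firing and no reset occurs in $[s',u)$. A reset requires the oscillator's own pulse in its window, so the first such event would be a firing. Case 2a) does not apply to it, because all phases are already at $2\pi$. Case 2b) does not apply, because nobody is calling. Case 2c) does not apply, because the window contains only attack pulses. This proves the claim.

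If a reset occurs in $[u,v)$, consider the earliest one. At that instant no legitimate oscillator is resting or strict, so all reset by Lemma \ref{L3}(i).

Otherwise, at time $v$ every legitimate oscillator is calling, has phase $2\pi$, and is not resting. It either fired in $(v-\epsilon,v)$ or fires at $v$ by 2b). Hence $c_i(v)\ge d_i-f_i$ for all $i\in L$, and all reset at $v$.

It remains to bound $v$. If $m=1$, then $v-t_0=28T$. If $m>1$, then $b_{m-3}<\Delta$, and
\[
v-t_0=32(b_{m-3}+4T)-4T<32\Delta+124T .
\]

Finally, after a common fresh start the records are accurate from the outset, and all legitimate oscillators are calling during $[t_0,t_0+T]$. The earliest reset in this interval is shared by all, by Lemma \ref{L3}(i). If none occurs before $t_0+T$, then all phases equal $2\pi$ at that time, and the argument given for $v$ applies.
\end{proof}

The first consequence settles the question of different start times raised in \cite{WW}.

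\begin{Corollary}
Let $M\le d-\half$. If the legitimate oscillators are freshly started, with arbitrary phases, at arbitrary instants in an interval of length $\Delta$, then Mechanism 1 synchronizes them within $32\Delta+124T$ of the last start. The oscillators need no bound on $\Delta$.
\end{Corollary}
\begin{proof}
Apply Theorem \ref{T1} with $t_0$ equal to the last start time.
\end{proof}

When neither $N$ nor $M$ is known, \cite[Theorem 2]{WW} requires $d>\lfloor3N/4\rfloor$, $M<\lfloor d/6\rfloor$ and a common start. We can more than double this number of attackers.

\begin{Corollary}\label{C2}
If $d\ge3N/4$ and $M\le\lfloor d/3\rfloor$, then the conclusions of Theorem \ref{T1} hold with $f_i=\lfloor d_i/3\rfloor$.
\end{Corollary}
\begin{proof}
We have $f_i\ge M$ and $d_i-f_i\ge2d_i/3\ge N/2$, which gives (\ref{cond}).
\end{proof}

\begin{Remark}
For the network simulated in \cite{WW}, with $N=24$ and $d=20$, the guaranteed number of attackers rises from $3$ to $8$ when $N$ is known, and from $2$ to $6$ when it is not.
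\end{Remark}

\begin{Remark}
Ages are never reset. After a memory fault in a network that has run for a long time, the recovery bound of Theorem \ref{T1} is correspondingly large. The bound in the next section does not depend on the initial state.
\end{Remark}

\section{Extension to General Topologies}

In a sparse network no oscillator can observe a majority, so Lemma \ref{L1} is unavailable. We instead let each oscillator keep its phase as long as its input is consistent with a synchronized network and $M$ attackers. An oscillator that finds an inconsistency may \emph{jam}, that is, fire at the channel rate from a random starting time.

A jamming oscillator misses the exact firing instants of its neighbors, yet it appears in every window of length $\epsilon$. It therefore counts against both of the tests below at once. This is what allows us to reach the exact graph condition.

Oscillator $i$ knows only $d_i$, $M$ and $\epsilon$. It is \emph{locked}, \emph{free} or \emph{jamming}, and it records its firings and receptions of the last $T$ seconds.

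\mrule
\noindent\emph{Randomized Synchronization Mechanism (Mechanism 2):}
\mrule
\begin{enumerate}
\item The phase $\phi_i$ increases at unit speed and returns to $0$ on reaching $2\pi$. These instants are the \emph{beats} of $i$.

\item A locked or free oscillator fires at its beats. A jamming oscillator fires every $\epsilon$ seconds. A pulse due at $t$ is skipped if the oscillator fired in $(t-\epsilon,t)$.

\item A locked oscillator becomes free at $t$ if
\begin{enumerate}
\item $t$ is a beat and it receives fewer than $d_i-M$ pulses at $t$; or
\item more than $M$ of the pulses it received in $(t-\epsilon,t]$ arrived at instants other than $t-\phi_i(t)$, where $\phi_i(t)\in[0,2\pi)$.
\end{enumerate}

\item Each oscillator has a private Poisson clock of rate $1/T$. A locked oscillator ignores its ticks. Any other oscillator responds to a tick at $t$ with one of three equally likely actions:
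\begin{enumerate}
\item \emph{Jam}: start jamming anew, with the first pulse at $t+\epsilon$.
\item \emph{Copy}: become free, and choose uniformly among keeping the phase and adopting one of the pulses received in $(t-T,t]$. Adopting a pulse received at $t'$ means setting $\phi_i=t-t'$.
\item \emph{Lock}: become locked.
\end{enumerate}
\end{enumerate}
\mrule

A tick is handled after the other events of its instant. Note that passing from locked to free changes neither the phase nor the firing times.

Call $S\subseteq V$ \emph{$F$-closed} if $S\not\subseteq F$ and every member of $S\setminus F$ has at most $M$ in-neighbors outside $S$. Call $r\in L$ a \emph{root} if every legitimate oscillator can be reached from $r$ by a directed path within $L$.

\begin{Lemma}\label{L4}
The network is $(M+1,M+1)$-robust if and only if, for every $F$ with $|F|\le M$, any two $F$-closed sets intersect. In that case every $F$-closed set contains a root.
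\end{Lemma}
\begin{proof}
Write $R=R_{M+1}$. If $S_1,S_2$ violate robustness, then $F=R(S_1)\cup R(S_2)$ has at most $M$ members, and both sets are $F$-closed. Conversely, let $S_1,S_2$ be disjoint and $F$-closed. Then $R(S_a)\subseteq S_a\cap F\ne S_a$ for $a=1,2$, and $|R(S_1)|+|R(S_2)|\le|F|\le M$. So robustness fails.

For the last claim, consider the strongly connected components of the subgraph on $L$ that no edge enters from the rest of $L$. Each is $F$-closed, so there is exactly one. Its members are therefore roots, and it meets every $F$-closed set.
\end{proof}

Call the network \emph{aligned} at $s\ge t_0+T$ if the legitimate oscillators have a common phase $\phi(s)$, none is jamming, and all their pulses in $(s-\epsilon,s]$ were fired at $s-\phi(s)$.

\begin{Lemma}\label{L5}
Suppose that the network is aligned at $s$. Until some legitimate oscillator takes the action Jam or Copy, all of them fire at every common beat and at no other time, and none is unlocked by rule 3). In particular, if all are locked at $s$, the network is synchronized after $s$.
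\end{Lemma}
\begin{proof}
Legitimate pulses occur only at the common beats, which are $T>\epsilon$ apart, so none is skipped. At a beat, oscillator $i$ receives at least $d_i-M$ pulses, so 3a) does not apply. The pulses counted in 3b) all come from attackers, so there are at most $M$. If all legitimate oscillators are locked, they ignore every tick.
\end{proof}

\begin{Theorem}\label{T2}
On every $(M+1,M+1)$-robust network, Mechanism 2 is self-stabilizing against $M$ attackers. For all initial states and all attacks, the expected time to synchronization is at most
\[
T+2(5N+1)\,T\,p^{-(5N+1)},\qquad p=\frac{e^{-2N}}{3N\lceil T/\epsilon\rceil}.
\]
\end{Theorem}

\begin{proof}
From $t_0+T$ on, the records are accurate. Divide the subsequent time into \emph{slots} of the form $(s,s+2T]$. At the start of each slot we prescribe, depending on the history, one of two kinds of event:
\begin{itemize}
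\item an \emph{idle slot}, in which no legitimate clock ticks;
\item a \emph{move} by a named unlocked oscillator, in which its clock ticks once, no other legitimate clock ticks, and it makes a specified choice in rule 4).
\end{itemize}
The two tick patterns have probabilities $e^{-2|L|}$ and $2e^{-2|L|}$, independently of the history. The action Copy has at most $1+d_i\lceil T/\epsilon\rceil\le N\lceil T/\epsilon\rceil$ options, and the choice is drawn afresh at the tick. The option we specify will always be available. So each prescription is met with conditional probability at least $p$, whatever the attackers do.

We now give a sequence of at most $5N+1$ prescriptions, called an \emph{attempt}. If they are all met, then, apart from an event of probability zero, the network ends aligned with all legitimate oscillators locked.

\emph{Part I (the locked oscillators are reduced to one phase)}: Start with $J=\emptyset$. If at the start of a slot some legitimate oscillator outside $J$ is unlocked, prescribe that it jams, and add it to $J$. Otherwise prescribe an idle slot. Stop after the first idle slot in which nobody is unlocked by rule 3).

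No oscillator becomes locked in this process. So there are at most $N$ moves and at most $N+1$ idle slots. Let $(s,s+2T]$ be the last slot. Throughout it, the members of $J$ are jamming and those of $L\setminus J$ are locked.

The members of $L\setminus J$ have run freely since the attempt began. Their beats thus lie in a countable set $B$ that was determined at that moment. With probability one, no later tick lies in the countable set $B+\epsilon\mathbb Z$. Each member of $J$ began its current jamming at such a later tick. Hence no pulse of $J$ in the last slot coincides with a beat of a member of $L\setminus J$.

Suppose that $L\setminus J\neq\emptyset$, and let $t\in(s+T,s+2T]$ be a beat of one of its members. Let $X$ be the set of all oscillators, attackers included, that fire at $t$. A locked oscillator with a beat at $t$ does not skip it, since it has fired only at beats since $s$. So $X\cap L$ consists exactly of the locked oscillators with a beat at $t$. None of them is unlocked by 3a), so $X$ is $F$-closed.

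Now put $Y=V\setminus(X\cup J)$, and suppose that $Y$ contains a legitimate oscillator. Let $j$ be any such oscillator. It is locked, and $t$ is not one of its beats. Each of its in-neighbors in $X$ fired at $t$. Each of its in-neighbors in $J$ fired in $(t-\epsilon,t]$ at an instant that is not a beat of $j$. All these pulses are counted in 3b), and $j$ stays locked, so
\[
|\In_j\setminus Y|=|\In_j\cap(X\cup J)|\le M .
\]
Thus $Y$ is $F$-closed and disjoint from $X$, contradicting Lemma \ref{L4}.

We conclude that $L\setminus J=X\cap L$. So the locked oscillators share one phase, and by Lemma \ref{L4} one of them is a root.

\emph{Part II (this phase spreads)}: If $L\setminus J\ne\emptyset$, put $S=L\setminus J$. Otherwise choose a root $r$, which exists because $V$ is $F$-closed. Prescribe that $r$ takes the action Copy and keeps its phase, and put $S=\{r\}$. In both cases $S$ contains a root, its members share a phase and are not jamming, and the members of $L\setminus S$ are jamming.

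While $S\neq L$, some $j\in L\setminus S$ has an in-neighbor $k\in S$. Prescribe an idle slot, followed by a move in which $j$, at its tick $\tau$, adopts the pulse that $k$ fired in $(\tau-T,\tau]$. This pulse exists: $k$ has a beat in that interval, and it does not skip the beat because it has fired only at beats since the idle slot began. Now $j$ has the common phase, and we add it to $S$.

Members of $S$ receive no further ticks in this part, so they keep the common phase even if rule 3) frees them. After at most $2N-1$ slots, $S=L$.

\emph{Part III (all oscillators lock)}: Prescribe an idle slot, after which the network is aligned. Then prescribe the action Lock for each unlocked legitimate oscillator in turn. By Lemma \ref{L5}, the network stays aligned and nobody is unlocked meanwhile. After at most $N+1$ slots all are locked, and the network is synchronized by Lemma \ref{L5}.

An attempt therefore succeeds with conditional probability at least $p^{5N+1}$, from any history. Start a new attempt every $5N+1$ slots. The number of attempts needed is dominated by a geometric random variable with mean $p^{-(5N+1)}$, which proves both claims.
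\end{proof}

\begin{Remark}
The degrees need not grow with $N$. Following the growth construction in \cite{LZKS}, take an all-to-all core of $2M+1$ oscillators, and add further oscillators one at a time, each hearing $2M+1$ earlier ones. The earliest legitimate member of an $F$-closed set must lie in the core, since otherwise it has at least $M+1$ in-neighbors outside the set. The set then contains at least $M+1$ core oscillators. Any two such sets intersect, so Theorem \ref{T2} applies.
\end{Remark}

\section{Necessity of the Conditions}

Robustness is known to be necessary for the consensus rule of \cite{LZKS}. Here we must rule out every mechanism, and we cannot assume that an oscillator stays synchronized merely because it looks synchronized for a while. The proof first extracts, for each oscillator separately, a state from which it is unlikely to be disturbed. It then combines these states. The requirement of spontaneous firing in Definition \ref{D1} is used in the second step.

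\begin{Theorem}\label{T3}
If the network is not $(M+1,M+1)$-robust, then no mechanism in the sense of Sec.~II is self-stabilizing against $M$ attackers. This includes randomized mechanisms with unbounded memory, distinct identifiers and full knowledge of the graph.
\end{Theorem}

\begin{proof}
Suppose that such a mechanism exists. By Lemma \ref{L4} there are a set $F$ with $|F|\le M$ and disjoint $F$-closed sets $S_1,S_2$. Put $U=V\setminus(S_1\cup S_2\cup F)$, and for $a=1,2$ put
\[
A_a=S_a\setminus F\ne\emptyset,\qquad B_a=\{aT/2+nT: n=0,1,\dots\}.
\]

Define a \emph{reference execution}, starting at time $0$, as follows. Every member of $S_a$ is made to fire spontaneously at the instants of $B_a$ and at no other time. The remaining members of $F$ are silent. The members of $U$ run the mechanism from fixed initial states.

For $i\in A_a$, let $W_i$ be the random family of pulse trains that the oscillators in $\In_i\setminus S_a$ produce in this execution. The \emph{reference input} of $i$ consists of $W_i$ together with $|\In_i\cap S_a|$ pulses at each instant of $B_a$.

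Feed this input to an isolated copy of $i$ that starts at time $0$ in state $x$ and uses independent random choices. Say that the copy \emph{errs} if it fires outside $B_a$, or fails to fire spontaneously at an instant of $B_a$. The reference input does not depend on $x$.

\emph{Part I (each $i\in A_a$ has a state $x_i$ from which its copy errs with probability at most $1/(2N)$)}: Suppose that this fails for $i$. Then for every state $x$ there is a least positive integer $H(x)$ such that the copy errs by time $H(x)T$ with probability greater than $1/(2N)$.

Run the network from any initial states with the attacker set $F'=\In_i\setminus S_a$ in place of $F$. This is allowed, since $|F'|\le M$. Oscillator $i$ and all members of $\In_i\cap S_a$ are now legitimate. The attackers repeat the following \emph{trial}.
\begin{enumerate}
\item Stay silent until $i$ next fires, say at $t$, and then until $\sigma=t+2T-aT/2$.
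\item Read the state $x$ of $i$ at $\sigma$, and draw a fresh sample of $W_i$.
\item During $(\sigma,\sigma+H(x)T]$, each attacker plays its own train from the sample, shifted by $\sigma$.
\end{enumerate}
The attackers are silent for at least $T$ between replays, so they respect the channel limit. Note that $\sigma+B_a=(t+T\mathbb Z)\cap(\sigma,\infty)$.

Call a trial \emph{spoiled} if, during step 3), some member of $\{i\}\cup(\In_i\cap S_a)$ fires outside $t+T\mathbb Z$ or fails to fire spontaneously at an instant of $t+T\mathbb Z$. Compare $i$ with a copy that starts in $x$, uses the same random choices as $i$, and receives the reference input built from the same sample. If the trial is not spoiled, then $i$ receives exactly this input, shifted by $\sigma$, and so the copy does not err by time $H(x)T$. Hence, given the history up to $\sigma$, the trial is spoiled with probability greater than $1/(2N)$.

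By the conditional Borel--Cantelli lemma, with probability one either there are finitely many trials or infinitely many are spoiled. But if the network synchronizes, then $i$ fires infinitely often, so there are infinitely many trials, and all sufficiently late ones are unspoiled. Thus the network synchronizes with probability zero, contrary to our assumption.

\emph{Part II (the states $x_i$ keep the network divided)}: Return to the attacker set $F$, and let its members behave as in the reference execution. Start each $i\in A_1\cup A_2$ in state $x_i$, with the random choices of its copy. Give the members of $U$ the initial states and random choices they have in the reference execution. By the union bound, with probability at least $1/2$ no copy ever errs. We show that on this event the actual execution has the same pulses as the reference execution.

Otherwise there is a first instant $t$ at which the firing sets differ, since firing instants do not accumulate. All inputs agree before $t$. So the members of $U$ have the same trigger levels at $t$ as in the reference execution, and those of $A_1\cup A_2$ have the same levels as their copies.

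If $t\in B_a$, all members of $S_a$ fire in the actual execution: the attackers by design, and the others spontaneously. Triggering is monotone, so in every case the actual firing set contains the reference firing set.

Conversely, the reference firing set contains all attackers firing at $t$ and triggers nobody outside itself. For members of $U$ this holds by construction. For $i\in A_a$ with $t\notin B_a$, it holds because the copy of $i$ does not fire on the reference input. By minimality of the actual firing set, the two sets are equal, a contradiction.

So with probability at least $1/2$, the legitimate oscillators in $A_1$ and $A_2$ fire half a period apart forever. This contradicts self-stabilization.
\end{proof}

Theorems \ref{T2} and \ref{T3} show that a network admits a self-stabilizing mechanism against $M$ attackers exactly when it is $(M+1,M+1)$-robust. Theorem \ref{T3} also shows that the degree in Theorem \ref{T1} cannot be lowered by one. The example is undirected, so it applies equally to the degree as defined in \cite{WW}.

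\begin{Corollary}\label{C3}
For all $N\ge2$ and $0\le M\le\lceil N/2\rceil$, there is an undirected network of $N$ oscillators with $d=\half+M-1$ on which no mechanism is self-stabilizing against $M$ attackers.
\end{Corollary}
\begin{proof}
Take disjoint cliques $S_1$ and $S_2$ of sizes $\half$ and $\lceil N/2\rceil$. Go around $S_2$ cyclically, joining each member of $S_1$ in turn to the next $M$ members of $S_2$. Every member of $S_1$ then has degree $\half+M-1$.

The $M\half$ new edges are spread over $S_2$ as evenly as possible. So each member of $S_2$ receives exactly $M$ of them if $N$ is even, and $M-1$ or $M$ if $N$ is odd. In both cases its degree is at least $\half+M-1$.

Both cliques are $\emptyset$-closed. By Lemma \ref{L4} the network is not $(M+1,M+1)$-robust, and Theorem \ref{T3} applies.
\end{proof}

\section{Conclusions}

For identical oscillators that broadcast instantaneous, rate-limited pulses, we have determined when free-running synchronization can be recovered from every state despite $M$ Byzantine attackers. In terms of degree, the sharp condition is $M\le d-\half$, and a deterministic mechanism attains it. In terms of the whole graph, the exact condition is $(M+1,M+1)$-robustness, and a randomized mechanism attains it. Both mechanisms may fire at the channel rate while converging, and both send one pulse per oscillator per period afterwards.

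We do not know whether the unbounded counter can be removed from the deterministic result, or whether every robust network admits a deterministic or polynomial-time mechanism. Our proofs also rely on exact simultaneity, so delays and clock drift remain to be treated.

\end{document}
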